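\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\hM}{\widehat M}
\newcommand{\tO}{\widetilde O}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\subopt}{\mathrm{SubOpt}}
\DeclareMathOperator{\asinh}{asinh}
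\DeclareMathOperator*{\argmin}{argmin}

\title{The Oracle Complexity of Model-Based Reinforcement Learning\\ under Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corruption-robust model-based reinforcement learning aims at an error that is additive in the corruption level $C$, that is, of order $T^{-1/2}+C/T$ after $T$ episodes. Reweighting the likelihood achieves this under structural conditions, using a search over the model class. We determine what is possible when a general class can be accessed only by optimizing over it. First, reweighting is not enough. Every algorithm that makes polynomially many calls to a weighted maximum likelihood oracle has suboptimality $\Omega(\sqrt{C/T})$ and regret $\Omega(\sqrt{CT})$, already on MDPs of rank two. Second, we give a loss that is recentered at the previous estimate. Minimizing it $K$ times learns the model to error $\tO(T^{-1/2}+(C/T)^{1-2^{-K}})$, without knowledge of $C$. Third, this exponent is optimal for $K$ rounds of polynomially many calls with \emph{arbitrary} objectives. Hence $(1+o(1))\log_2\log_2T$ rounds of training are necessary and sufficient for learning the model with additive error. As an application, we obtain an oracle-efficient algorithm for low-rank MDPs with unknown features whose final error is additive in an unknown corruption level.
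\end{abstract}

\section{Introduction}

Model-based reinforcement learning (RL) fits a transition model to experience and then plans in it. With general function approximation, the fit is usually maximum likelihood estimation (MLE), and the likelihood maximizer is treated as an oracle that stands for one training run \citep{flambe,uehara}. An adversary who tampers with the transitions biases this fit. If the total corruption over $T$ episodes is $C$, the usual analysis of MLE gives an error of order $\sqrt{(1+C)/T}$. Corruption-robust RL asks for the \emph{additive} rate $T^{-1/2}+C/T$. With $\sqrt T$ corrupted episodes, the additive rate is still $T^{-1/2}$, whereas the first rate has become $T^{-1/4}$.

\citet{ye24} obtained additive guarantees for model-based RL by giving less weight in the likelihood to uncertain state-action pairs. Their online bound scales with a pointwise eluder dimension, which can be as large as the state space when the features must be learned. Their algorithms search over the model class and are tuned with an upper bound on $C$. They ask whether weighting extends to representation learning and whether knowledge of $C$ can be avoided. They also suggest that an ensemble of fitted models could supply the weights in practice.

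Statistically, additive error can be reached without such structure: minimum distance estimators achieve it for every finite class \citep{yatracos,devroye}. But these estimators compare models in pairs, whereas training optimizes one objective over one model. This leads to the question we study. \emph{Can additive robustness be obtained by training, and if so, with which objective and how many training runs?}

We answer the question with matching upper and lower bounds. The best possible corruption term in the model error is as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{ll}
\toprule
Access to the class (polynomially many calls) & Corruption term\\
\midrule
Weighted MLE, any number of rounds & $(C/T)^{1/2}$\\
Arbitrary objectives, $K$ rounds & $(C/T)^{1-2^{-K}}$\\
Arbitrary objectives, $\log_2\log_2T$ rounds & $C/T$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions.}
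\begin{itemize}[leftmargin=*]
\item We show that weighted MLE calls cannot give additive robustness (Theorem~\ref{th:mle}). The weights may be chosen adaptively, depend on the outcomes, and be placed on synthetic data. The result holds under the corruption measure and the bounded ratio assumption of \citet{ye24}. So, for algorithms built on an MLE oracle, weighting does not extend to representation learning.
\item We propose Corruption-Robust Recentered Likelihood Estimation (CR-RLE). It attains the last two rows of the table with one supervised training run per round (Theorem~\ref{th:upper}). It allows adaptively collected data and does not use $C$.
\item We prove that no choice of objectives improves the exponent $1-2^{-K}$ (Theorem~\ref{th:rounds}). The objectives need not be sums over samples, so the bound also covers optimistic and constrained model selection. The main tool is an inequality between product measures with common marginals, which we prove by a complex-analytic argument (Lemma~\ref{lm:compare}).
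\item For MDPs of rank $d$ with unknown features, $A$ actions and horizon $H$, we give an oracle-efficient reward-free algorithm with error $\tO(Ad^2H^4(\sqrt{\log|\cM|/T}+HC/T))$, where $\cM$ is the model class and $C$ is unknown (Theorem~\ref{th:online}). To our knowledge, no earlier oracle-efficient algorithm for this problem has an additive guarantee.
\end{itemize}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $z=(x,a)$ and $\tv(p,q)=\|p-q\|_1/2$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tO$ also hides logarithms of $T$, $H$, $1/\delta$ and the ratio bound $B$ below.

\section{Related Work}

\textbf{Corruption-Robust Bandits and RL.} The corruption budget was introduced by \citet{lykouris}, and \citet{gupta} made its cost additive for multi-armed bandits. Uncertainty weighting was developed for linear bandits by \citet{he}, for model-free RL by \citet{ye23a,ye23b}, and for model-based RL by \citet{ye24}, the work closest to ours. \citet{wei} adapt to unknown corruption by model selection, and \citet{liu} separate strong from weak adversaries. \citet{chenrakhlin} characterize decision making under Huber contamination, without computational restrictions.

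\textbf{Oracle-Efficient RL.} Without corruption, low-rank MDPs can be learned with an MLE oracle \citep{flambe,uehara}; see \citet{mhammedi} and \citet{huang} for other oracles. \citet{qin} treat contextual bandits with an offline regression oracle, including corrupted rewards. Limits of oracle access in other problems are proved by \citet{hazan}, \citet{foster} and \citet{rohatgi}. Our exploration scheme uses barycentric spanners \citep{awerbuch}, following their use in RL by \citet{golowich} and \citet{mhammedi}.

\textbf{Robust Estimation.} Estimators based on pairwise tests are robust for general classes \citep{yatracos,devroye,baraud}. \citet{dewaskar} approach minimum-TV estimation by iterating weighted MLE. Theorem~\ref{th:mle} limits every such scheme in the worst case. \citet{ckmy} prove lower bounds for convex M-estimators in robust linear regression, whereas Theorem~\ref{th:rounds} allows any objective and several rounds.

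Our loss belongs to the family of contrastive Bregman losses \citep{nce,gutmann,nguyen}. Its potential is the hypentropy of \citet{ghai}, and contrasting data with the previous model goes back at least to \citet{goodfellow}. We have not seen these ingredients used to obtain robustness rates. Hiding an instance in layers, one per round, is a standard plan in adaptivity lower bounds \citep{balkanski}.

\section{Preliminaries}

An episodic MDP has a finite state space $\cX$, a set $\cA$ of $A$ actions, horizon $H$ and a known initial distribution. None of our upper bounds depends on $|\cX|$. A model $M$ specifies kernels $P_M^h(\cdot|z)$ for $h\in[H]$. We write $\Pb^M_\pi$ and $\E^M_\pi$ for the law of a trajectory under a Markov policy $\pi$ and its expectation. The true model $M_*$ belongs to a finite class $\cM$, and a star marks its kernels and laws. Put
\[
l_M^h(z)=\tv\big(P_M^h(\cdot|z),P_*^h(\cdot|z)\big).
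\]
We keep the bounded ratio condition of \citet{ye24}, in symmetric form.

\begin{assumption}\label{as:ratio}
For all $M,M'\in\cM$ and $h\in[H]$, we have $P_M^h\le B\,P_{M'}^h$ pointwise.
\end{assumption}

In episode $t$, an adversary sees the history and the pair $z_t^h$. It then chooses the distribution $P_t^h$ from which the next state is drawn.

\begin{definition}[Corruption Level]
The corruption level is at most $C$ if, almost surely, $\sum_t\tv(P_t^h,P_*^h(\cdot|z_t^h))\le C$ for every $h$. The \emph{ratio} corruption level is defined in the same way, with $\max_x|P_t^h(x)/P_*^h(x|z_t^h)-1|$ in place of the TV distance.
\end{definition}

The ratio level is the one used by \citet{ye24}, and it is at least twice the TV level. Our upper bounds use the TV level and our lower bounds use the ratio level, so all results hold for both.

\paragraph{Learning Goals.} Rewards are known, and their sum along a trajectory lies in $[0,1]$. Let $V_\pi$ and $V_*$ be the value of $\pi$ and the optimal value in $M_*$. We consider
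\[
\subopt(\pi)=\E[V_*(x^1)-V_\pi(x^1)],\qquad \reg(T)=\sum_{t=1}^T\big[V_*(x_t^1)-V_{\pi_t}(x_t^1)\big],
\]
and the model error $\err(M)=\sup_\pi\tv(\Pb^M_\pi,\Pb^*_\pi)$. For every reward function, an optimal policy of $M$ has suboptimality at most $2\,\err(M)$.

\paragraph{Oracle Access.} The learner knows $|\cM|$ and one member $M_0\in\cM$. It learns about the rest of the class only through the following calls. Its other computations are unrestricted.

\begin{definition}[Oracles]
In an \emph{optimization call}, the learner submits any measurable real function $\Psi$ of a transition model and receives the kernels of a maximizer of $\Psi$ over $\cM$. Ties are broken by a fixed order on $\cM$. A \emph{weighted MLE call} is the special case
\[
\Psi(M)=\sum_jw_j\log P_M^{h_j}(x_j|z_j),\qquad w_j\ge0,
\]
where the points $(h_j,z_j,x_j)$ are arbitrary. A learner uses $K$ \emph{rounds} if it submits its calls in $K$ batches. Each batch may depend on the data and on the answers to earlier batches.
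\end{definition}

Both lower bounds use the following family.

\begin{definition}[Two-Step MDPs]
The initial state is a uniformly random \emph{context} $i\in[S]$, and $\cA=\{\pm1\}$. A model is a vector $g\in[-\frac12,\frac12]^S$. The second state $x\in\{\pm1\}$ has probability
\[
P_g(x|i,a)=(1+axg_i)/2,
\]
and the reward is $\mathbf 1\{x=1\}$. All other transitions lead to the state $1$.
\end{definition}

These MDPs have rank two and satisfy Assumption~\ref{as:ratio} with $B=3$. The \emph{label} $y=ax$ has mean $g_i$ under either action, so no exploration is needed.

\section{Robust Model Estimation}

We first estimate the kernel of a single stage from $n$ transitions $(z_t,x_t)$, and omit $h$.

\subsection{Recentering for Model-based RL}

Under corruption, the likelihood controls a quadratic error: the sum of squared Hellinger distances is $\tO(\log|\cM|+C)$. Passing to TV distance by Cauchy--Schwarz costs a factor equal to the total mass $n$, which produces $\sqrt{Cn}$. We use a loss for which this factor is the \emph{error of the previous estimate}.

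Given a center $\bar M\in\cM$ and a width $\tau\in(0,1]$, let
\[
u_M(z,x)=\asinh\bigg(\frac1\tau\Big(\frac{P_M(x|z)}{P_{\bar M}(x|z)}-1\Big)\bigg),
\]
with $0/0=1$. For an observed transition $(z,x)$ and a synthetic state $x'\sim P_{\bar M}(\cdot|z)$, the \emph{recentered loss} is
\begin{equation}\label{eq:loss}
\cL_{\bar M,\tau}(M;z,x,x')=-u_M(z,x)+u_M(z,x')+\tau e^{-u_M(z,x')}.
\end{equation}
One corrupted state changes it by only $O(\log(2B/\tau))$. Write $p,\bar p,p_*$ for the next-state distributions of $M,\bar M,M_*$. Lemma~\ref{lm:loss} shows that on clean data the expected excess loss of $M$ is at least
\begin{equation}\label{eq:curv}
\frac12\sum_x\frac{(p-p_*)^2}{|p-p_*|+|\bar p-p_*|+\tau\bar p}.
\end{equation}
The denominator is small where the center is accurate. As a result, one minimization turns an error $E$ into an error of about $\sqrt{E\cdot C/n}$, until the statistical error is reached.

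\subsection{Algorithm: CR-RLE}

\begin{algorithm}[ht]
\caption{Corruption-Robust Recentered Likelihood Estimation (CR-RLE)}\label{alg:rle}
\begin{algorithmic}[1]
\STATE \textbf{Input:} transitions $(z_t,x_t)_{t=1}^n$, number of rounds $K$, confidence $\delta\in(0,1/2]$.
\STATE Set $L=\log(2K|\cM|^2/\delta)$ and $\epsilon_0=\min\{1,L/n\}^{1/(2-2^{1-K})}$.
\FOR{$k=1,\dots,K$}
\STATE Set $\tau_k=\epsilon_0^{1-2^{1-k}}$ and draw fresh $x_t'\sim P_{M_{k-1}}(\cdot|z_t)$ for $t\in[n]$.
\STATE Compute $M_k\in\argmin_{M\in\cM}\sum_{t=1}^n\cL_{M_{k-1},\tau_k}(M;z_t,x_t,x_t')$.
\ENDFOR
\STATE \textbf{Output:} $M_K$.
\end{algorithmic}
\end{algorithm}

\textbf{Computation.} Algorithm~\ref{alg:rle} makes $K$ optimization calls. Each objective is a sum of smooth scalar functions of the likelihood at $2n$ points. The algorithm forms no confidence set, and it uses neither $C$ nor $B$.

\subsection{Error Bounds}

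\begin{theorem}[Upper Bound]\label{th:upper}
Let Assumption~\ref{as:ratio} hold, let the $n$ transitions be collected adaptively with corruption level at most $C$, and put $\Lambda=\log(3Bn)$. With probability at least $1-\delta$,
\[
\frac1n\sum_{t=1}^nl_{M_K}(z_t)\le320\Bigg[\sqrt{\frac Ln}+\bigg(\frac{\Lambda(C+L)}n\bigg)^{1-2^{-K}}\Bigg].
\]
On two-step MDPs, $\err(M_K)$ is at most three times the right side with probability at least $1-2\delta$.
\end{theorem}

If $K\ge\log_2\log_2n$, the second term in brackets is at most $2\Lambda(C+L)/n$, and the bound is additive. The next theorem shows that the loss \eqref{eq:loss} cannot be replaced by weighted likelihoods, even with many more calls.

\begin{theorem}[Lower Bound for Reweighting]\label{th:mle}
Let $T,Q\ge2$ and $1\le C\le T$. For every learner that uses $T$ episodes and at most $Q$ weighted MLE calls, there are a class of two-step MDPs with $\log|\cM|=O(\log Q\log T)$, a true model in it, and an adversary with ratio corruption level at most $C$, such that the output policy satisfies
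\[
\E\,\subopt(\hat\pi)\ge\frac1{140}\sqrt{\frac CT}.
\]
The same statement holds with the conclusion $\E\,\reg(T)\ge\sqrt{CT}/140$.
\end{theorem}

\begin{remark}
Any two-step MDP admits expected regret $\tO(\sqrt{T\log|\cM|}+C)$: run CR-RLE after episodes $4,8,16,\dots$ and act greedily. So the obstruction is the oracle. Theorem~\ref{th:mle} covers trimming, filtering, iterative reweighting and bootstrapped ensembles. It remains true if the learner is given the exact pairwise uncertainties used offline by \citet{ye24}; see Appendix~\ref{app:mle}. It is consistent with their regret bound, because the hard class has a large eluder dimension.
\end{remark}

\begin{theorem}[Lower Bound for Arbitrary Objectives]\label{th:rounds}
Let $T,Q\ge2$ and $C,K\ge1$, and suppose that $\epsilon:=C/(2000KT)\le32^{-2^K}$. For every learner that uses $T$ episodes and $K$ rounds of at most $Q$ optimization calls each, there are a class of two-step MDPs with
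\[
\log|\cM|\le\big(O(\log T)\big)^K\log(QT),
\]
a true model in it, and an adversary with ratio corruption level at most $C$, such that the output model $\hM$, which need not belong to $\cM$, satisfies
\[
\E\,\err(\hM)\ge\frac1{140}\,\epsilon^{1-2^{-K}}.
\]
\end{theorem}

In both lower bounds the learner may know $C$. Theorem~\ref{th:rounds} concerns learning the model. It makes no claim about finding a good policy for one fixed reward.

\begin{corollary}[Number of Rounds]
Fix $c>0$ and $\eta\in(0,1)$. For large $T$, no learner with $T^c$ optimization calls in at most $(1-\eta)\log_2\log_2T$ rounds guarantees
\[
\E\,\err(\hM)\le\log^c(T|\cM|)\,\big(T^{-1/2}+C/T\big)
\]
on two-step MDPs. With $\lceil\log_2\log_2T\rceil$ calls, CR-RLE guarantees this for an absolute constant $c$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:rounds} with $C=\sqrt T$ and $K=\lfloor(1-\eta)\log_2\log_2T\rfloor$. Then $\epsilon^{-2^{-K}}\ge2^{(\log_2T)^\eta/2}$, which exceeds every fixed power of $\log(T|\cM|)=e^{O((\log\log T)^2)}$. The second claim is Theorem~\ref{th:upper} with $\delta=1/T$.
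\end{proof}

\subsection{Proof Sketch}

Theorem~\ref{th:upper} follows from \eqref{eq:curv}, a variance bound and induction (Appendix~\ref{app:upper}). The lower bounds (Appendix~\ref{app:lower}) fill the class with \emph{decoys} that the oracle returns in place of the true model.

\paragraph{Step I. Hiding from the likelihood.} The true model has a weak signal $\pm\Delta$ at most contexts and a strong signal at a fraction $\Theta(\Delta^2)$ of them. The adversary erases the strong signal. The true model then loses more likelihood at the erased contexts than it gains elsewhere. The learner cannot locate these contexts, and with high probability each of its weightings is won by a sparse decoy.

\paragraph{Step II. Matching the law of one model and the data.} To defeat arbitrary objectives, we build $K$ levels of decoys from a Beta--Bernoulli sequence. Given what is known before round $r$, a decoy of level $r$ has exactly the same law as the true model. It achieves this by making rare large errors slightly less often and small errors more often. The decoys of level $r$ reveal the truth only to accuracy $\epsilon^{1-2^{-r}}$.

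\paragraph{Step III. Comparing maxima.} Equal laws do not suffice, because the decoys share an error and are not exchangeable with the true model. We interpolate linearly, in each coordinate, between the two joint laws with the shared randomness. The probability of beating the decoys is a polynomial in the interpolation parameter. Its low-degree coefficients are small because a single decoy rarely wins. Its high-degree coefficients are small because it is bounded on a complex disk of radius two.

\section{Online Model-based RL}

We now turn to representation learning. A model has \emph{rank $d$} if each matrix $(P^h_M(x|z))_{z,x}$ has rank at most $d$. The factorizations may differ between models. In a model of rank $d$, the laws of $x^h$ under all policies span a space of dimension at most $d$. A \emph{spanner} for stage $h$ is a list of $d$ policies such that each of these laws is a linear combination of theirs, with coefficients in $[-2,2]$. One can be found by solving $O(d^2\log(2d))$ planning problems in that model \citep{awerbuch}.

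\begin{algorithm}[ht]
\caption{Exploration with CR-RLE}\label{alg:online}
\begin{algorithmic}[1]
\STATE Set $J=\lceil6dH\log_2T\rceil+2$, $m=\lfloor T/(JdH^2)\rfloor$, $K=\lceil\log_2\log_2T\rceil$, $\hM_0=M_0$, and $\cD^h=\emptyset$.
\FOR{$j=1,\dots,J$}
\STATE For each $h$, compute a spanner $\Pi_j^h$ for stage $h$ of $\hM_{j-1}$. Concatenate them into $\Pi_j$.
\STATE For each $\pi\in\Pi_j$ and $h\in[H]$, run $m$ episodes that follow $\pi$ except for a uniform action at stage $h$. Add their stage-$h$ transitions to $\cD^h$.
\STATE For each $h$, obtain stage $h$ of $\hM_j$ by running CR-RLE on $\cD^h$ with $K$ rounds and confidence $\delta/(3JH)$.
\ENDFOR
\STATE \textbf{Output:} $\hM_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Low-Rank MDPs]\label{th:online}
Let Assumption~\ref{as:ratio} hold, let every model in $\cM$ have rank $d$, and let $T\ge JdH^2$. Algorithm~\ref{alg:online} uses at most $T$ episodes and $O(dH^2\log T\log\log T)$ optimization calls. If the corruption level is at most $C$, then with probability at least $1-\delta$,
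\[
\err(\hM_J)=\tO\bigg(Ad^2H^4\Big(\sqrt{\frac{\log|\cM|}T}+\frac{HC}T\Big)\bigg).
\]
The same bound holds for the suboptimality of planning in $\hM_J$, simultaneously for all rewards.
\end{theorem}

The algorithm does not use $C$, and it plans only in models that it has already fitted. The proof is in Appendix~\ref{app:online}.

\section{Offline Model-based RL}

Suppose that $T\ge4$ trajectories were collected, possibly adaptively, with corruption level at most $C$. Let $\kappa_{\cD}$ be the smallest number such that
\[
\E^*_\pi\,l_M^h(z^h)\le\frac{\kappa_{\cD}}T\sum_{t=1}^Tl_M^h(z_t^h)\qquad\text{for all }M\in\cM,\ \pi,\ h.
\]

\begin{corollary}
Under Assumption~\ref{as:ratio}, run CR-RLE at each stage with $K=\lceil\log_2\log_2T\rceil$ and confidence $\delta/H$, and let $\hat\pi$ be optimal in the resulting model. With probability at least $1-\delta$,
\[
\subopt(\hat\pi)=\tO\Big(H\kappa_{\cD}\big(\sqrt{\log|\cM|/T}+C/T\big)\Big).
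\]
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lm:sim}, the definition of $\kappa_{\cD}$, and Theorem~\ref{th:upper}.
\end{proof}

The uniform coverage condition of \citet{ye24} implies $T^{-1}\sum_tl_M^h(z_t^h)^2\ge\mathrm{Cov}\cdot\max_zl_M^h(z)^2$, and hence $\kappa_{\cD}\le1/\mathrm{Cov}$. We therefore recover their corruption term $CH/(T\,\mathrm{Cov})$ up to logarithms, with $O(H\log\log T)$ calls and unknown $C$. Under that condition, our statistical term is larger than theirs by a factor of up to $\mathrm{Cov}^{-1/2}$.

\section{Conclusion and Future Work}

For general model classes, weighted MLE calls cannot improve on the corruption term $\sqrt{C/T}$. Each round of training with the recentered loss halves the gap between the exponent of $C/T$ and one, and no objective does better.

Three questions remain. (1) Theorem~\ref{th:online} bounds the final error and not the regret, and we have not optimized its polynomial factors. (2) We do not know whether the factor $\Lambda$ in Theorem~\ref{th:upper} can be removed with $O(\log\log n)$ calls. (3) It would be useful to identify the model classes for which \eqref{eq:loss} can be minimized in polynomial time.

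\appendix

\section{Proof of the Upper Bound}\label{app:upper}

By maximal coupling, we attach to each observed state $x_t$ a clean state $x_t^\circ$ whose law, given the past and $z_t$, is $P_*(\cdot|z_t)$. The conditional probability that $x_t\ne x_t^\circ$ equals the TV cost of that transition. In this case we call the transition \emph{replaced}.

\begin{lemma}\label{lm:loss}
Fix $z$, models $M,\bar M\in\cM$ and $\tau\in[1/n,1]$. Let $p,\bar p,p_*$ be the next-state distributions of $M,\bar M,M_*$ at $z$. For $x\sim p_*$ and $x'\sim\bar p$, put
\[
X=\cL_{\bar M,\tau}(M;z,x,x')-\cL_{\bar M,\tau}(M_*;z,x,x'),\qquad V=20/\tau+8\Lambda.
\]
Then $\E X$ is at least \eqref{eq:curv}, $|X|\le6\Lambda$, and $\E X^2\le V\,\E X$.
\end{lemma}

\begin{proof}
Sums run over the common support. Write $v=p/\bar p-1=\tau\sinh u$, define $v_*$ and $u_*$ likewise, and put $\xi=u-u_*$. Since $v,v_*\in[-1,B-1]$, we have $|u|,|u_*|\le\Lambda$.

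We have $\tau e^{-u}=\tau\cosh u-v$ and $\sum\bar pv=0$. So the expected loss of $M$ is $\sum\bar p\,(\tau\cosh u-v_*u)$. Therefore $\E X=\sum\bar p\,\cB$, where
\[
\cB=\tau(\cosh u-\cosh u_*-\xi\sinh u_*)=\int_{v_*}^v\frac{s-v_*}{\sqrt{s^2+\tau^2}}\,ds\ge\frac{(v-v_*)^2}{2(|v-v_*|+|v_*|+\tau)}.
\]
Multiplying by $\bar p$ and summing gives \eqref{eq:curv}.

Taylor's formula with integral remainder gives two more bounds. Since $\cosh\ge1$, we have $\cB\ge\tau\xi^2/2$. Since $\cosh(u_*+s)\ge e^{-|s|}\cosh u_*$, we have
\[
\cB\ge\tau\cosh(u_*)\big(e^{-|\xi|}-1+|\xi|\big)\ge\frac{|v_*|\xi^2}{2+|\xi|}\ge\frac{|v_*|\xi^2}{4\Lambda}.
\]
For $s$ between $u$ and $u_*$ we have $\tau e^{-s}\le1+\sqrt2$, so $s\mapsto s+\tau e^{-s}$ is $2$-Lipschitz there. Hence $|X|\le|\xi(x)|+2|\xi(x')|\le6\Lambda$, and
\[
\E X^2\le\sum(2p_*+8\bar p)\xi^2=\sum\bar p\,(10+2v_*)\xi^2\le V\sum\bar p\,\cB.\qedhere
\]
\end{proof}

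\begin{proof}[Proof of Theorem~\ref{th:upper}]
We may assume $L\le n$. Then $\epsilon_0\tau_K=L/n$. So for every $k$ we have $\tau_k\in[1/n,1]$ and $L/(n\tau_k)\le\epsilon_0$.

\textbf{Step I. Concentration.} For the analysis, draw at time $t$ an independent synthetic state from $P_{\bar M}(\cdot|z_t)$ for every pair $(k,\bar M)$. Let round $k$ use the states indexed by $(k,M_{k-1})$. This does not change the law of the algorithm.

Fix $(k,\bar M,M)$. Let $X_t$ be the variable of Lemma~\ref{lm:loss} at $z_t$, evaluated at $x_t^\circ$ and the synthetic state, and let $R_t$ be its conditional mean. Put $\lambda=1/(2V)$. Since $|\lambda X_t|\le1$, the conditional mean of $e^{-\lambda X_t}$ is at most $1-\lambda R_t+\lambda^2VR_t\le e^{-\lambda R_t/2}$. Apply Markov's inequality to the resulting supermartingale and take a union bound. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:conc}
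\sum_tR_t\le2\sum_tX_t+4VL\qquad\text{for all }(k,\bar M,M).
\end{equation}
By Lemma~\ref{lm:chernoff}, with probability at least $1-\delta/2$, at most $2C+L$ transitions are replaced. Assume both events.

\textbf{Step II. One round.} Take $(\bar M,M)=(M_{k-1},M_k)$. On the observed data, the loss of $M_k$ is at most that of $M_*$. Each replaced transition changes the difference by at most $4\Lambda$, so $\sum_tX_t\le4\Lambda(2C+L)$. By \eqref{eq:conc},
\[
\frac2n\sum_tR_t\le\eta:=160\Big(\epsilon_0+\frac{\Lambda(C+L)}n\Big).
\]
Let $E_k=\frac2n\sum_tl_{M_k}(z_t)$. By \eqref{eq:curv} and Cauchy--Schwarz over $(t,x)$, we get $E_k^2\le\eta(E_k+E_{k-1}+\tau_k)$. Hence
\[
E_k\le\eta+\sqrt{\eta(E_{k-1}+\tau_k)}.
\]

\textbf{Step III. Induction.} We claim that $E_k\le4\eta^{1-2^{-k}}$. Since $E_k\le2$, this is clear if $\eta\ge1$ or $k=0$. Otherwise $\tau_k\le\eta^{1-2^{1-k}}$, and induction gives $E_k\le(1+\sqrt5)\eta^{1-2^{-k}}$. The first assertion now follows from $\epsilon_0^{1-2^{-K}}=\sqrt{L/n}$ and the subadditivity of $s\mapsto s^{1-2^{-K}}$.

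In a two-step MDP, $l_M(z_t)$ does not depend on the action and has conditional mean $\err(M)$. Lemma~\ref{lm:chernoff} and a union bound over $\cM$ give the second assertion.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

Both proofs use $S=20T^2$ contexts and a random instance. A bound on the average over instances then holds for some fixed instance. The instance specifies the true vector $g^*$, a corrupted vector $\tilde g$, and the decoys. The initial model $M_0$ is $g=0$.

The adversary uses $P_{\tilde g}$ for as long as its budget allows. The ratio cost at context $i$ is at most $2|\tilde g_i-g_i^*|$, and in both constructions
\begin{equation}\label{eq:budget}
2\,\E|\tilde g_i-g_i^*|\le C/(20T).
\end{equation}

Draw in advance a label $y_i\in\{\pm1\}$ with mean $\tilde g_i$ for each context, independently given the instance. In the \emph{ideal run}, action $a$ at context $i$ leads to the state $ay_i$, and each call is answered from a specified set of decoys. The real run can be coupled to be identical to the ideal run unless one of the following occurs:
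\begin{enumerate}[label=(\roman*)]
\item a context appears twice, which has probability at most $1/40$;
\item the budget is insufficient, which has probability at most $1/20$ by \eqref{eq:budget};
\item some call of the ideal run has a different answer over the full class.
\end{enumerate}
We will show that (iii) has probability at most $1/20$. The expectation of any $[0,1]$-valued quantity then differs between the two runs by at most $1/8$.

\subsection{Proof of Theorem~\ref{th:mle}}\label{app:mle}

Put $\epsilon=C/(20T)$, $\Delta=\sqrt\epsilon/9$ and $s=\lceil16\log(20Q)\rceil$. The coordinates of $g^*$ are independent. With probability $\epsilon$, the coordinate $g_i^*$ is uniform on $\{\pm\frac12\}$ and $\tilde g_i=0$. Otherwise $g_i^*$ is uniform on $\{\pm\Delta\}$ and $\tilde g_i=g_i^*$. Thus \eqref{eq:budget} holds. Let
\[
G=\{0,\pm\Delta\}\cup\{\pm2^{-j}:j\ge1,\ 2^{-j}\ge\Delta/12\}.
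\]
The decoys are all vectors in $G^S$ with at most $s$ nonzero entries. The class consists of the decoys followed by $g^*$, so $\log|\cM|=O(\log Q\log T)$. The ideal run answers every call from the decoys.

Up to a constant, every weighted MLE objective has the form $\sum_i\psi_i(g_i)$, where
\[
\psi_i(g)=w_i^+\log(1+g)+w_i^-\log(1-g),\qquad w_i^\pm\ge0.
\]
Let $m_i=\max_{g\in G}\psi_i(g)\ge0$. Note that $\psi_i(g_i^*)\le m_i$.

\begin{lemma}\label{lm:onecoord}
For fixed weights with $m_i>0$, we have $\E[\exp(\psi_i(g_i^*)/(16m_i))\mid y_i]\le1$.
\end{lemma}

\begin{proof}
Omit $i$. Put $w=w^++w^-$ and $b=(w^+-w^-)/w$. By symmetry assume $b\ge0$. For $|g|\le\frac12$ we have $g-g^2\le\log(1+g)\le g-g^2/3$, so
\[
w(bg-g^2)\le\psi(g)\le w(bg-g^2/3).
\]
If $b\le\Delta/3$, then $\psi(g^*)\le0$ and we are done. Otherwise $G$ meets $[b/4,b/2]$, so $m\ge3wb^2/16$. By Jensen's inequality it suffices to prove $\E[e^{\lambda\psi(g^*)}\mid y]\le1$ for $\lambda=1/(3wb^2)\ge1/(16m)$.

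The label is independent of $|g^*|$. Given $y$, the mean of $g^*$ is $0$ if $|g^*|=\frac12$, and $y\Delta^2$ if $|g^*|=\Delta$. Put $c=1/(3b)\ge1/3$, so that $\lambda\psi(g)\le cg-c^2g^2$. By Hoeffding's lemma, the conditional expectation is at most $e^{-c^2/8}\le e^{-1/72}$ in the first case. It is at most $e^{\Delta^2(c-c^2/2)}\le e^{\Delta^2/2}$ in the second. Finally,
\[
\epsilon e^{-1/72}+(1-\epsilon)e^{\Delta^2/2}\le1-\epsilon/73+\Delta^2\le1.\qedhere
\]
\end{proof}

\textbf{The true model is not returned.} Condition on the labels, the sequence of contexts and the learner's random seed. All calls of the ideal run are now fixed, and the coordinates of $g^*$ remain independent. If $s\ge S$, then $g^*$ is a decoy and (iii) cannot occur.

Otherwise fix a call. Let $I$ index the $s$ largest values $m_i$, and let $m$ be the smallest of these. The best decoy scores $\sum_{i\in I}m_i$. If $m=0$, then $g^*$ cannot score more. If $m>0$, put $\lambda=1/(16m)$. For $i\notin I$, Lemma~\ref{lm:onecoord} and Jensen's inequality give $\E e^{\lambda\psi_i(g_i^*)}\le1$, which is trivial when $m_i=0$. For $i\in I$,
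\[
\E e^{\lambda(\psi_i(g_i^*)-m_i)}\le\E e^{(\psi_i(g_i^*)-m_i)/(16m_i)}\le e^{-1/16}.
\]
By Markov's inequality, $g^*$ beats every decoy with probability at most $e^{-s/16}\le1/(20Q)$. A union bound controls (iii).

\textbf{The resulting loss.} At a context with $|g_i^*|=\Delta$, the wrong action loses $\Delta$. Hence $\subopt(\hat\pi)\ge\Delta F$, where
\[
F=\frac1S\sum_i\mathbf 1\{|g_i^*|=\Delta\}\,\hat\pi(-\mathrm{sign}\,g_i^*\mid i)\in[0,1].
\]
In the ideal run, $g_i^*$ is independent of the learner's view at every unseen context. So $\E F\ge(1-T/S)(1-\epsilon)/2\ge0.45$ there, and $\E F\ge0.3$ in the real run. Since $0.3\Delta\ge\sqrt{C/T}/140$, the first claim follows. For regret, let $F$ be the fraction of episodes in which the context has $|g_i^*|=\Delta$ and the wrong action is taken. The same computation applies. \qed

\medskip
The pairwise uncertainty of \citet{ye24} at $z=(i,a)$ is the supremum over pairs of models of $l(z)/\sqrt{\lambda+\sum_tl(z_t)^2/\sigma_t}$, where $l$ is the TV distance between the pair. For all $\lambda,\sigma_t>0$, it is attained by the two decoys that equal $\pm\frac12$ at $i$ and zero elsewhere. It therefore carries no information about $g^*$.

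\subsection{A Comparison Inequality for Product Measures}

\begin{lemma}\label{lm:compare}
For $i\in[S]$, let $P_i$ and $P_i'$ be two laws of a pair $(\omega_i,\theta_i)$ with the same marginals $\mu_i$ and $\nu_i$. Suppose that for some $\alpha\in(0,1]$,
\[
P_i'\ge\alpha\,\mu_i\otimes\nu_i\qquad\text{and}\qquad\chi^2\big(P_i(\cdot|\omega_i)\,\|\,P_i'(\cdot|\omega_i)\big)\le\alpha/8\quad\text{for all }\omega_i.
\]
Let $P$ and $P'$ be the product laws, and suppose that $\omega=(\omega_i)_i$ takes fewer than $2^\ell$ values, where $\ell$ is an integer. Then for all measurable real functions $\Psi$ and $q$, and every integer $D\ge0$, the event $E=\{\Psi(\theta)>q(\omega)\}$ satisfies
\[
P(E)\le2S^{D/2}\sqrt{P'(E)}+\ell\,2^{-D}.
\]
\end{lemma}

\begin{proof}
Write $P_i=(1+h_i)P_i'$, and let $\E'$ be expectation under $P'$. Equality of the marginals gives $\E'[h_i|\omega_i]=\E'[h_i|\theta_i]=0$. Also $\E'[h_i^2|\omega_i]\le\alpha/8$. Consider the polynomial
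\[
F(\zeta)=\E'\Big[\mathbf 1_E\prod_i(1+\zeta h_i)\Big]=\sum_jc_j\zeta^j,\qquad F(1)=P(E).
\]

\textbf{Step I. One coordinate.} We claim that for complex $|\zeta|\le2$ and complex functions $a\in L^2(\mu_i)$ and $b\in L^2(\nu_i)$,
\begin{equation}\label{eq:contract}
\big|\E'[(1+\zeta h_i)\,\overline{a(\omega_i)}\,b(\theta_i)]\big|\le\|a\|\,\|b\|.
\end{equation}
Split $a$ and $b$ into their means and their centered parts. The cross terms vanish, and the means contribute the product $\overline{\E a}\,\E b$. By Cauchy--Schwarz it therefore suffices to treat centered $a$ and $b$ of norm one.

Multiply $b$ by a phase so that $\E'[\bar ab]\ge0$, and put $\mathcal E=\E'|a-b|^2$. Then $\E'[\bar ab]=1-\mathcal E/2$. The lower bound on $P_i'$ gives $\mathcal E\ge2\alpha$. Since $\E'[h_i|a|^2]=0$,
\[
|\E'[h_i\bar ab]|=|\E'[h_i\bar a(b-a)]|\le\sqrt{\alpha\mathcal E/8}\le\mathcal E/4.
\]
So the left side of \eqref{eq:contract} is at most $1-\mathcal E/2+2\cdot\mathcal E/4=1$.

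\textbf{Step II. Rectangles.} A tensor product of contractions between Hilbert spaces is a contraction. With $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$, we get for all sets $U,W$ and $|\zeta|\le2$,
\begin{equation}\label{eq:rect}
\Big|\E'\Big[\mathbf 1_U(\omega)\mathbf 1_W(\theta)\prod_i(1+\zeta h_i)\Big]\Big|\le\sqrt{\mu(U)\nu(W)}.
\end{equation}

\textbf{Step III. The event $E$.} We use the dyadic decomposition familiar from triangular truncation \citep{kwapien}. Let $u(\omega)$ count the distinct values of $q$ that are strictly below $q(\omega)$, and let $w(\theta)$ count those strictly below $\Psi(\theta)$. Both are $\ell$-bit integers, and $E=\{w>u\}$.

Split $E$ according to the most significant bit at which $u$ and $w$ differ, and then according to their common prefix. For a fixed bit, this gives rectangles $U_p\times W_p$ in which the $U_p$ are disjoint and the $W_p$ are disjoint. By \eqref{eq:rect}, they contribute at most $\sum_p\sqrt{\mu(U_p)\nu(W_p)}\le1$. Thus $|F(\zeta)|\le\ell$ for $|\zeta|\le2$. Cauchy's estimate gives $|c_j|\le\ell\,2^{-j}$.

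\textbf{Step IV. Low degrees.} The products $\prod_{i\in I}h_i$, for $I\subseteq[S]$, are orthogonal under $P'$. By Cauchy--Schwarz,
\[
|c_j|\le\sqrt{P'(E)}\,\Big(\binom Sj8^{-j}\Big)^{1/2}\le\sqrt{P'(E)}\,(S/8)^{j/2}.
\]
Sum this bound over $j\le D$ and the bound of Step III over $j>D$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rounds}}

\textbf{Step I. The construction.} We parametrize models by $\theta=g+\frac12\in[0,1]^S$, so that a label equals $1$ with probability $\frac14+\frac{\theta_i}2$. Define
\[
n_j=\big\lceil2\epsilon^{-2+2^{1-j}}\big\rceil\quad(0\le j\le K),\qquad\kappa_j=\frac{n_j}{n_{j+1}},\quad\rho_j=80\kappa_j\quad(0\le j<K).
\]
Then $n_0=2$, $\kappa_j\le\frac32\epsilon^{2^{-j}}$ and $\sqrt{n_j}/n_{j+1}\le\frac{\sqrt3}2\epsilon$. The hypothesis on $\epsilon$ gives $\sum_j\rho_j\le120/1023<1/5$.

The following is done independently at each context, whose index we omit. Draw $\vartheta$ uniformly from $[0,1]$ and set $\tilde g=\vartheta-\frac12$. Toss $n_K-2$ coins with bias $\vartheta$, and let $\omega^j$ be the first $n_j-2$ tosses. Let $\beta_j$ be the law of $\vartheta$ given $\omega^j$. This is a Beta law with mean $m_j=(1+\text{heads in }\omega^j)/n_j$ and variance at most $1/(4n_j)$.

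A \emph{copy of order $j$} is a fresh draw from $\beta_j$. The copy of order $\infty$ is $\vartheta$ itself, and we put $1/n_\infty=0$. To generate a model from a law $\lambda$ on orders, we draw at each context an independent order $J\sim\lambda$ and take a copy of that order.

The true model $\theta^*$ is generated from the law $\lambda_*$ that gives mass $\rho_j$ to each $j<K$ and the remaining mass to $\infty$. Then
\[
\E|\theta^*_i-\vartheta_i|\le\sum_{j<K}\frac{\rho_j}{\sqrt{2n_j}}\le49K\epsilon,
\]
which gives \eqref{eq:budget}.

For $r\in[K]$, put $s_r=1-\sum_{j<r}\rho_j$ and define $e_r$ by
\[
e_r\Big(\frac1{n_{r-1}}-\frac1{n_r}\Big)=\frac{s_r}{n_r}-\sum_{j=r}^{K-1}\frac{\rho_j}{n_j}.
\]
The right side lies in $[0,1/n_r]$, so $0\le e_r\le2\kappa_{r-1}$. Let
\[
\lambda_r(j)=\rho_j\ \ (j\le r-2),\qquad\lambda_r(r-1)=\rho_{r-1}-e_r,\qquad\lambda_r(r)=s_r+e_r.
\]
By the choice of $e_r$, the mean of $1/n_J$ is the same under $\lambda_1,\dots,\lambda_K$ and $\lambda_*$.

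Level $r$ consists of $N_r$ decoys generated independently from $\lambda_r$, with $N_r$ chosen in Step IV. The class consists of $M_0$, the levels $1,\dots,K$ and $\theta^*$, in this order. The ideal run answers the calls of round $r$ from $M_0$ and the levels up to $r$. We call $\theta^*$ and the decoys of higher levels \emph{hidden} in round $r$.

\medskip
\textbf{Step II. Equal marginals.} Fix $r$ and a context. Let $\theta$ be a copy of order $j\ge r-1$. Given $\omega^{r-1}$, it has law $\beta_{r-1}$, and
\begin{equation}\label{eq:linear}
\E[\vartheta\mid\omega^{r-1},\theta]=\theta-\frac{n_{r-1}}{n_j}(\theta-m_{r-1}).
\end{equation}
This is clear for $j=\infty$. For finite $j$, the left side equals $\E[m_j\mid\omega^{r-1},\theta]$, and $(\omega^j,\theta)$ has the same law as $(\omega^j,\vartheta)$. So \eqref{eq:linear} follows from
\[
\E[n_jm_j\mid\omega^{r-1},\vartheta]=n_{r-1}m_{r-1}+(n_j-n_{r-1})\vartheta.
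\]
The probability of the label $y$ is affine in $\vartheta$. By \eqref{eq:linear}, the joint law of $(\omega^{r-1},\theta,y)$ is therefore affine in $1/n_j$ for $j\ge r-1$. The laws $\lambda_r,\dots,\lambda_K,\lambda_*$ agree on the orders below $r-1$, and they have the same mean of $1/n_J$. Hence, given $(\omega^{r-1},y)$, a coordinate of a level-$r$ decoy and a coordinate of any hidden model have the same law $\nu$.

\medskip
\textbf{Step III. The hypotheses of Lemma~\ref{lm:compare}.} Condition on $(\omega^{r-1},y)$. Let $P'_i$ be the law of $(\omega^r,\theta)$ for a level-$r$ decoy, and let $P_i$ be this law for a fixed hidden model. By Step II they have the same marginals. Write $\kappa=\kappa_{r-1}$ and $\sigma=\sum_{j\le r-2}\rho_j\beta_j$. Then
\begin{align*}
P_i'(\cdot|\omega^r)&=\sigma+(\rho_{r-1}-e_r)\beta_{r-1}+(s_r+e_r)\beta_r,\\
P_i(\cdot|\omega^r)&=\sigma+\rho_{r-1}\beta_{r-1}+s_r\tilde\beta,
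\end{align*}
where $\tilde\beta$ is the law of the hidden coordinate given $\omega^r$, $y$ and $J\ge r$.

Given $\omega^{r-1}$ alone, a coordinate has law $\nu^0=\sigma+(\rho_{r-1}+s_r)\beta_{r-1}$. Label probabilities lie in $[\frac14,\frac34]$, so $\nu\le3\nu^0$. Therefore $P_i'(\cdot|\omega^r)\ge78\kappa\,\nu^0\ge26\kappa\,\nu$, and we take $\alpha=26\kappa$.

Let $p(\vartheta)$ be the probability of the given label. It has slope $\pm\frac12$ and is at least $\frac14$. By Bayes' rule, the density of $\tilde\beta$ with respect to $\beta_r$ is $\E[p(\vartheta)\mid\omega^r,\theta,J\ge r]/\E[p(\vartheta)\mid\omega^r]$. Jensen's inequality gives
\[
\chi^2(\tilde\beta\|\beta_r)\le16\,\mathrm{Var}(p(\vartheta)\mid\omega^r)\le1/n_r\le\kappa/2.
\]
Apply the inequality $(\sum_jf_j)^2/\sum_jg_j\le\sum_jf_j^2/g_j$ to the three mixture components. This gives
\[
\chi^2\big(P_i(\cdot|\omega^r)\|P_i'(\cdot|\omega^r)\big)\le\frac{e_r^2}{\rho_{r-1}-e_r}+\frac{s_r^2\chi^2(\tilde\beta\|\beta_r)+e_r^2}{s_r+e_r}\le\frac{4\kappa}{78}+\frac\kappa2+2\kappa\le\frac\alpha8.
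\]
So Lemma~\ref{lm:compare} applies, with $\ell=Sn_K$.

\medskip
\textbf{Step IV. Hidden models are not returned.} Let $U_K=1$. For $r=K,\dots,1$, define
\[
\delta_r=\frac1{80KQU_r},\quad D_r=\Big\lceil\log_2\frac\ell{\delta_r}\Big\rceil,\quad\gamma_r=\delta_r^2S^{-D_r},\quad N_r=\Big\lceil\frac1{\gamma_r\delta_r}\Big\rceil,\quad U_{r-1}=U_r+N_r.
\]
Thus $U_r$ is the number of models hidden in round $r$. The hypotheses imply $K\le T$ and $\log\ell=O(\log T)$. Hence $\log(QTU_{r-1})\le O(\log T)\log(QTU_r)$, which gives the stated bound on $|\cM|=U_0+1$.

From now on, $\omega^r$ collects the tosses at all contexts. Condition on the learner's seed, the sequence of contexts, all labels, $\omega^{r-1}$, and the decoys of levels below $r$. The round-$r$ calls of the ideal run are now fixed. The lower levels were generated from $\omega^{r-1}$ with fresh randomness. So the conditional laws of $(\omega^r,\theta)$ are the products of the laws in Step III.

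Fix a call $\Psi$. Let $q(\omega^r)$ be an upper $\gamma_r$-quantile of the score of a level-$r$ decoy:
\[
P'\big(\Psi(\theta)>q(\omega^r)\mid\omega^r\big)\le\gamma_r\le P'\big(\Psi(\theta)\ge q(\omega^r)\mid\omega^r\big).
\]
The level-$r$ decoys are independent given $\omega^r$. All of them score below $q(\omega^r)$ with probability at most $e^{-N_r\gamma_r}\le\delta_r$. By Lemma~\ref{lm:compare}, a given hidden model scores above $q(\omega^r)$ with probability at most
\[
2S^{D_r/2}\sqrt{\gamma_r}+\ell\,2^{-D_r}\le3\delta_r.
\]
If none of these events occurs, the answer over the full class equals the ideal answer. So the call fails with probability at most $4U_r\delta_r=1/(20KQ)$, and a union bound controls (iii).

\medskip
\textbf{Step V. The resulting error.} Define $\hat\theta_i$ by $P_{\hM}(1|i,1)=\frac14+\frac{\hat\theta_i}2$. Put $b=1/(16\sqrt{n_K})$, and let $F$ be the fraction of contexts with $|\hat\theta_i-\theta_i^*|>b$. The policy that always plays $1$ shows that $\err(\hM)\ge bF/2$.

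In the ideal run, $\hat\theta$ is determined by the seed, the observed contexts and labels, and the decoys. Condition on these and on $\omega^K$. At an unseen context, $\vartheta_i$ has law $\beta_K$. Independently of $\vartheta_i$, the order of $\theta_i^*$ is $\infty$ with probability at least $4/5$.

Let $t=n_K-2$. The number of heads is uniform on $\{0,\dots,t\}$. By Stirling's formula, the expected maximum of the density of $\beta_K$ is
\[
\sum_{j=0}^t\binom tj\Big(\frac jt\Big)^j\Big(1-\frac jt\Big)^{t-j}\le2+\sum_{j=1}^{t-1}\sqrt{\frac t{2\pi j(t-j)}}\le2+\sqrt{\frac{\pi t}2}\le2\sqrt{n_K}.
\]
So at an unseen context, $|\hat\theta_i-\vartheta_i|\le b$ has probability at most $1/4$. Hence $\E F\ge0.95\cdot\frac45\cdot\frac34=0.57$ in the ideal run, and $\E F\ge0.44$ in the real run. Since $\sqrt{n_K}\le\sqrt3\,\epsilon^{-1+2^{-K}}$, we conclude that
\[
\E\,\err(\hM)\ge0.22\,b\ge\epsilon^{1-2^{-K}}/140.
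\]
This proves the theorem. \qed

\section{Proof for the Online Setting}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{th:online}]
The algorithm uses $JdH^2m\le T$ episodes and $JHK$ calls. Each $\hM_j$ has rank $d$, since each of its stages comes from a member of $\cM$. Put
\[
L=\log(6KJH|\cM|^2/\delta),\qquad\Lambda=\log(3BT),\qquad f_j^h(x)=\max_al^h_{\hM_j}(x,a).
\]
Inside an expectation, $f_j^h$ is evaluated at $x^h$.

\textbf{Step I. Accuracy on past policies.} By Theorem~\ref{th:upper}, with probability at least $1-\delta/3$, after every phase $j$ and for every $h$,
\[
\sum_{z\in\cD^h}l^h_{\hM_j}(z)=O\big(\sqrt{TL}+\Lambda(C+L)\big).
\]
Use the coupling of Appendix~\ref{app:upper}. By Lemma~\ref{lm:chernoff}, with probability at least $1-\delta/3$, at most $2HC+L$ transitions are replaced in total.

Define the \emph{clean version} of an episode as follows. It follows the episode until the first replaced transition, moves to the clean state there, and continues under $P_*$ with the same policy. Given the earlier episodes, it is a trajectory of the true model. Passing to clean versions changes the sum above by at most $2HC+L$.

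The action at stage $h$ is uniform. So for fixed $M$, the clean term of an episode run with $\pi$ has conditional mean at least $A^{-1}\E^*_\pi\max_al_M^h(x^h,a)$. Apply Lemma~\ref{lm:chernoff} with a union bound over $(j,h,M)$. With total probability at least $1-\delta$,
\begin{equation}\label{eq:past}
\sum_{i\le j}\sum_{\pi\in\Pi_i}\E_\pi^*f_j^h\le\eta\quad\text{for all }j,h,\qquad\eta=\frac{cA}m\big(\sqrt{TL}+(H+\Lambda)C+\Lambda L\big),
\end{equation}
where $c\ge1$ is an absolute constant.

\textbf{Step II. Some phase is accurate on its own spanners.} Fix $h\ge2$. Among the rows of $P_*^{h-1}$, choose a basis of maximal volume, and repeat rows if necessary to obtain $\mu_1,\dots,\mu_d$. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. For $h=1$, let every $\mu_k$ be the initial distribution.

The sum over $\pi\in\Pi_i$ of the true laws of $x^h$ is then $\sum_kb_{i,k}\mu_k$, with $\|b_i\|_\infty\le dH$. Put $w_j=(\E_{\mu_k}f_j^h)_k\in[0,1]^d$ and
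\[
\Sigma_j=\frac I{dT^2}+\sum_{i\le j}b_ib_i^\top.
\]
The numbers $b_i^\top w_j=\sum_{\pi\in\Pi_i}\E^*_\pi f_j^h$ are nonnegative. So \eqref{eq:past} gives $\|w_j\|_{\Sigma_j}^2\le T^{-2}+\eta^2\le4\eta^2$.

If $\|b_{j+1}\|_{\Sigma_j^{-1}}>1$, then $\det\Sigma_{j+1}>2\det\Sigma_j$. Also $\det\Sigma_J/\det\Sigma_0\le(1+Jd^3H^2T^2)^d\le T^{6d}$. This can therefore happen for at most $6d\log_2T$ indices $j$ at each stage. By the choice of $J$, some $j\in[J-1]$ avoids it at every stage. For this $j$, Cauchy--Schwarz and \eqref{eq:past} give
\begin{equation}\label{eq:good}
\sum_{\pi\in\Pi_{j+1}}\E^*_\pi f_j^h\le2\eta\qquad\text{and}\qquad\sum_{\pi\in\Pi_{j+1}}\E^*_\pi f_J^h\le\eta\qquad\text{for all }h.
\end{equation}

\textbf{Step III. The last model is accurate on all policies.} Let $F^h=f_J^h+2f_j^h\in[0,3]$. Compare both $\hM_J$ and $M_*$ with $\hM_j$ using Lemma~\ref{lm:sim}. Then use the spanners of $\hM_j$, and apply Lemma~\ref{lm:sim} once more. For any $\pi$,
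\begin{align*}
\tv(\Pb_\pi^{\hM_J},\Pb_\pi^*)&\le\sum_h\E_\pi^{\hM_j}F^h\le2\sum_h\sum_{\pi'\in\Pi_{j+1}^h}\E_{\pi'}^{\hM_j}F^h\\
&\le2\sum_h\sum_{\pi'\in\Pi_{j+1}^h}\Big(\E^*_{\pi'}F^h+3\sum_{h'<h}\E^*_{\pi'}f_j^{h'}\Big)\le2\sum_h\sum_{\pi'\in\Pi_{j+1}}\E^*_{\pi'}\big[f_J^h+3f_j^h\big].
\end{align*}
By \eqref{eq:good}, this is at most $14H\eta$. Finally, $1/m=O(d^2H^3\log T/T)$, and we may assume $L\le T$. The stated bound follows.
\end{proof}

\section{Technical Lemmas}

The following two facts are standard.

\begin{lemma}\label{lm:chernoff}
Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of the inequalities
\[
\sum_tY_t\le2\sum_t\bar Y_t+\log(1/\delta),\qquad\sum_t\bar Y_t\le2\sum_tY_t+2\log(1/\delta)
\]
holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_t(Y_t-2\bar Y_t)$ and $\exp\sum_t(\bar Y_t/2-Y_t)$ are supermartingales. Apply Markov's inequality.
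\end{proof}

\begin{lemma}\label{lm:sim}
For any models $M,M'$ and any policy $\pi$, the TV distance between the two laws of the trajectory up to $x^h$ is at most
\[
\sum_{h'<h}\E^M_\pi\,\tv\big(P_M^{h'}(\cdot|z^{h'}),P_{M'}^{h'}(\cdot|z^{h'})\big).
\]
\end{lemma}

\begin{proof}
Couple the transitions maximally while the two trajectories agree. Then take a union bound over the stage at which they first differ.
\end{proof}

\end{document}
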